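\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand\cL{\mathcal L}
\newcommand\cO{\mathcal O}
\newcommand\bbE{\mathbb E}
\newcommand\bbR{\mathbb R}
\newcommand\sS{\mathsf S}
\newcommand\sW{\mathsf W}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\est{\hat\varphi_L^{\mathrm{MLPMMH}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]

\title{A Short Proof of the Canonical Rate for Multilevel\\
Particle Marginal Metropolis--Hastings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multilevel particle marginal Metropolis--Hastings (MLPMMH) method estimates
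posterior expectations in hierarchical Bayesian neural networks. Chada, Cotter,
Law and Liang showed that it attains mean-square error (MSE)
$\cO(\varepsilon^2)$ for an expected cost $\cO(\varepsilon^{-2})$. We give a
short, self-contained proof. Its main observation is that the error of each
increment, a difference of two random ratios, is bounded pathwise by two
centered ergodic averages. The only denominator left is at least $1/2$, because
one of the two importance weights always equals one. A single estimate then
covers the simulated and the omitted levels, and the theorem follows by summing
two geometric series. The proof also uses fewer hypotheses than the original.
\end{abstract}

\section{Introduction}

This note concerns the cost of inference in hierarchical Bayesian neural
networks. For a network parameter $\theta\in\Theta$ and a hyperparameter
$\mu\in\sS$, the posterior is
$$
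\pi(d\theta,d\mu)\propto\cL(\theta|\mu)\,\bar\pi(d\theta|\mu)\,\varrho(d\mu),
$$
with likelihood $\cL$, prior $\bar\pi$ and hyperprior $\varrho$. One wants to
compute $\pi(\varphi)=\int\varphi\,d\pi$. Particle marginal Metropolis--Hastings
(PMMH) \citep{ADH} samples such distributions by running sequential Monte Carlo
(SMC) inside a Markov chain for $\mu$. When the model must also be discretized,
multilevel Monte Carlo \citep{Heinrich,Giles} lowers the cost by estimating
increments between successive resolutions. Jasra, Kamatani, Law and Zhou
\citep{JKLZ18} combined the two methods for diffusions, using an approximate
coupling corrected by two importance weights. Chada, Cotter, Law and Liang
\citep{CCLL} carried this construction over to the trace-class neural network
priors of \citep{SS}. Their main result, \citep[Theorem 4.1]{CCLL}, is the
canonical rate $\mathrm{MSE}=\cO(\mathrm{COST}^{-1})$.

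The difficulty is that each increment is a difference of two self-normalized
averages. Both \citep{JKLZ18} and \citep{CCLL} expand its error by the six-term
identity of \citep[Lemma C.3]{JKLZ17}. This calls for bounds on single-level
errors as well as on level differences, and for lower bounds on both random
denominators. The sample sizes are then found by constrained minimization, and
in \citep{CCLL} the bias, the variances and the cross-level terms are treated in
turn. Self-normalized increments can be avoided by taking one ratio of two
multilevel sums \citep{JLWY}, but that changes the estimator.

The argument closest to ours is that of Beskos, Jasra, Law, Tempone and Zhou
\citep[eq.~(10)]{BJLTZ} for multilevel SMC. They divide the importance weight by
its exact mean and obtain an error identity with two terms. We borrow this
normalization. In their setting, as in the recent work \citep{MC}, the coarse
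average is unweighted, so only one ratio occurs. To our knowledge, the version
for two ratios given here, and its use of the maximum in the coupling, are new.

Our other ingredients are known. The variance bound for Doeblin chains appears,
for the asymptotic variance and with the same constant, in
\citep[eq.~(23)]{LMN}, following \citep{BLL}. We include a direct proof, which
replaces the appeal in \citep{JKLZ18} to the spectral theory of reversible chains
\citep{RR}. Geometric sample sizes go back to \citep{Heinrich,Giles}, and a decay
exponent between the cost and variance rates is familiar from \citep{RG}. That
the strong rate controls the bias is noted in \citep[Section 3.4]{JKLZ18}.

\subsection{Contributions}

We reprove \citep[Theorem 4.1]{CCLL} with three simplifications.
\begin{itemize}
\item \textbf{Two terms in place of six.} A deterministic inequality
(Proposition \ref{prop:ratio}) bounds the error of an increment by two centered
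linear averages. No single-level error has to be estimated along the way.
\item \textbf{One bound for all levels.} We round the sample sizes down and
regard an omitted level as a level with no samples. This removes the separate
bias analysis, the cross-level terms and the minimization.
\item \textbf{Fewer hypotheses.} We use neither a rate for the bias, nor
reversibility, nor independence between levels. For stationary chains, the case
analyzed in \citep{CCLL}, the boundedness assumption of that paper is not needed
either. Under that assumption we also cover chains initialized from the prior.
\end{itemize}

\subsection{Outline}

Section \ref{sec:model} sets up the model and Section \ref{sec:method} the
estimator. Section \ref{sec:theory} states the theorem, and Section
\ref{sec:conc} concludes. Appendix \ref{app:theory} lists the assumptions and two
supporting results. Appendix \ref{app:proofs} contains the proofs and checks that
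the hypotheses of \citep{CCLL} imply ours.

\section{Model Formulation}
\label{sec:model}

\subsection{Trace-class neural network priors}

At level $l\ge0$ the hidden layers have width $2^l$, and the weights and biases
form a vector $\theta_l\in\Theta_l$. Under the trace-class prior
$\bar\pi_l(\cdot|\mu)$ its coordinates are independent centered Gaussians, whose
variances decay with the unit indices and do not depend on $l$. Hence the map
$T_l:\Theta_l\to\Theta_{l-1}$ that deletes the extra units sends
$\bar\pi_l(\cdot|\mu)$ to $\bar\pi_{l-1}(\cdot|\mu)$. We need no other property
of the prior.

With a likelihood $\cL_l>0$, the posterior at level $l$ is
$$
\pi_l(d\theta_l,d\mu)\propto
\cL_l(\theta_l|\mu)\,\bar\pi_l(d\theta_l|\mu)\,\varrho(d\mu).
$$
For $\varphi:\Theta\times\sS\to\bbR$, let $\varphi_l$ be its value on the
level-$l$ network, that is, with all further weights and biases set to zero. In
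particular $|\varphi_l|\le\sup|\varphi|$.

\subsection{Multilevel Structure}

Let $l\ge1$. We regard functions of $(\theta_{l-1},\mu)$ as functions on
$\Theta_l\times\sS$ by putting $\theta_{l-1}=T_l(\theta_l)$. The approximate
coupling of \citep{CCLL} is the probability measure
$$
\Pi_l(d\theta_l,d\mu)\propto
\mathbf L_l(\theta_l|\mu)\,\bar\pi_l(d\theta_l|\mu)\,\varrho(d\mu),
\qquad \mathbf L_l=\max\{\cL_l,\cL_{l-1}\}.
$$
The importance weights, written $f_l/F_l$ and $f_{l-1}/F_l$ there, are
$u_l=\cL_l/\mathbf L_l$ and $v_l=\cL_{l-1}/\mathbf L_l$. They are positive, and
by construction
\begin{equation}\label{eq:weights}
\max\{u_l,v_l\}=1,\qquad
\frac{\Pi_l(u_l\varphi_l)}{\Pi_l(u_l)}=\pi_l(\varphi_l),\qquad
\frac{\Pi_l(v_l\varphi_{l-1})}{\Pi_l(v_l)}=\pi_{l-1}(\varphi_{l-1}).
\end{equation}

\section{Hierarchical Bayesian Estimation by MLPMMH}
\label{sec:method}

A PMMH step at level $l$ proposes a hyperparameter $\mu'$, runs a tempered SMC
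sampler with a fixed number of particles for $\Pi_l(\cdot|\mu')$, and selects one
particle. It then accepts or rejects, using the SMC estimate of the normalizing
constant as the marginal likelihood of $\mu'$. This defines a Markov chain
$(W_l^k)_{k\ge0}$ with kernel $K_l$ on an extended space $\sW_l$. The state
$W_l^k$ includes the current pair $(\theta_{k,l},\mu_{k,l})$, and we write
$$
\Pi_l^{M}=\frac1M\sum_{k=1}^M\delta_{(\theta_{k,l},\mu_{k,l})}.
$$

Fix a starting level $L_{\min}\ge1$. For a probability measure $P$ on
$\Theta_l\times\sS$, set
$$
\Delta_l(P)=\frac{P(u_l\varphi_l)}{P(u_l)}-\frac{P(v_l\varphi_{l-1})}{P(v_l)},
$$
omitting the second ratio when $l=L_{\min}$. With $L=\{L_{\min},L_{\max}\}$, the
estimator of \citep[eq.~(3.1)]{CCLL} is
\begin{equation}\label{eq:est}
\est=\sum_{l=L_{\min}}^{L_{\max}}\Delta_l\big(\Pi_l^{M_l}\big).
\end{equation}

\section{Theoretical results}
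\label{sec:theory}

The assumptions are stated in Appendix \ref{app:ass}. They ask that the level
expectations converge, that level differences have second moment
$\cO(2^{-\beta l})$, and that an iteration costs $\cO(2^{\gamma l})$. The chains
must satisfy a Doeblin condition and start from a law with bounded density
relative to the invariant one.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $\varphi$ be bounded and measurable, and let Assumptions
\ref{ass:rate}--\ref{ass:start} hold with $\beta>\gamma$. Fix any $L_{\min}\ge1$
and $\kappa\in(\gamma,\beta)$. For $\varepsilon>0$ put
\begin{equation}\label{eq:M}
M_l=\big\lfloor\varepsilon^{-2}\,2^{-\kappa(l-L_{\min})}\big\rfloor,
\qquad l\ge L_{\min},
\end{equation}
and let $L_{\max}$ be the last level with $M_l\ge1$. Then, with $C<\infty$
independent of $\varepsilon$,
$$
\bbE\big[(\est-\pi(\varphi))^2\big]\le C\varepsilon^2,
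\qquad
\bbE\big[\mathrm{COST}(\est)\big]\le C\varepsilon^{-2}.
$$
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

When $\varepsilon>1$ every $M_l$ is zero, and \eqref{eq:est} is read as the empty
sum. Appendix \ref{app:verify} shows that Theorem \ref{thm:main} contains
\citep[Theorem 4.1]{CCLL}.

\section{Conclusion}
\label{sec:conc}

The canonical rate of MLPMMH follows from a product rule for differences, a
variance bound for ergodic averages, and the triangle inequality. The maximum of
the two likelihoods was chosen in \citep{JKLZ18} to bound the weights from above.
In the present model it also bounds their sum from below, which is the only
pathwise lower bound the analysis requires. As in the original theorem, the rates
and the Doeblin condition are hypotheses, and we do not verify them for a
particular network.

\appendix

\section{Assumptions and supporting results}
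\label{app:theory}

All functions are measurable. For a probability measure $\Pi$ we write
$\norm h_\Pi=\Pi(h^2)^{1/2}$, and for a random variable
$\norm X_2=\bbE[X^2]^{1/2}$.

\subsection{Assumptions}
\label{app:ass}

The constants below do not depend on the level $l\ge1$.

\begin{ass}[Multilevel rates]\label{ass:rate}
There are $c_1,c_2,\beta,\gamma>0$ such that:
\begin{itemize}
\item[(B)] $\pi_l(\varphi_l)\to\pi(\varphi)$ as $l\to\infty$;
\item[(V)] $\norm{u_l\varphi_l-v_l\varphi_{l-1}}_{\Pi_l}^2$ and
$\norm{u_l-v_l}_{\Pi_l}^2$ are at most $c_12^{-\beta l}$;
\item[(C)] for $M\ge1$, computing $\Delta_l(\Pi_l^M)$ has expected cost at most
$c_2M2^{\gamma l}$.
\end{itemize}
\end{ass}

\begin{ass}[Kernels]\label{ass:K}
The kernel $K_l$ has an invariant probability $\eta_l$ whose
$(\theta_l,\mu)$-marginal is $\Pi_l$. There are $\xi\in(0,1)$ and probability
measures $\nu_l$ with $K_l(x,\cdot)\ge\xi\nu_l$ for all $x\in\sW_l$.
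\end{ass}

\begin{ass}[Initial laws]\label{ass:start}
For some $c_3<\infty$, the law of $W_l^0$ is at most $c_3\eta_l$.
\end{ass}

\subsection{Supporting results}

The first result is deterministic. It reduces a difference of ratios to two
centered linear functionals.

\begin{prop}\label{prop:ratio}
Let $\Pi$ be a probability measure. Let $u,v$ be positive functions with
$\max\{u,v\}=1$ and $\Pi(u),\Pi(v)\ge c>0$. Let $|\phi|,|\psi|\le1$, and suppose
that $\norm{u\phi-v\psi}_\Pi\le\delta$ and $\norm{u-v}_\Pi\le\delta$. Put
$$
\Delta(P)=\frac{P(u\phi)}{P(u)}-\frac{P(v\psi)}{P(v)}.
$$
Then there are bounded functions $G,H$ with $\Pi(G)=\Pi(H)=0$ such that, for
every probability measure $P$,
\begin{equation}\label{eq:path}
|\Delta(P)-\Delta(\Pi)|\le2|P(G)|+2|P(H)|.
\end{equation}
Moreover $|\Delta(\Pi)|$, $\norm G_\Pi$ and $\norm H_\Pi$ are at most
$4\delta/c^3$.
\end{prop}

\begin{lem}\label{lem:doeblin}
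Let a Markov kernel $K$ have invariant probability $\eta$, and suppose
$K(x,\cdot)\ge\xi\nu$ for all $x$, with $\xi\in(0,1)$ and $\nu$ a probability
measure. Let $(W^k)_{k\ge0}$ be a chain with kernel $K$ and initial law at most
$c_3\eta$. Then, for bounded $h$ with $\eta(h)=0$ and all $M\ge1$,
$$
\bbE\bigg[\Big(\frac1M\sum_{k=1}^Mh(W^k)\Big)^2\bigg]
\le\frac{4c_3}{\xi M}\,\eta(h^2).
$$
\end{lem}

The proofs are in Appendices \ref{app:ratio} and \ref{app:doeblin}.

\section{Proofs of Theoretical results}
\label{app:proofs}

\subsection{Proof relating to Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
Rescale so that $|\varphi|\le1$. Below, $C$ denotes constants independent of
$l$ and $\varepsilon$.

By \eqref{eq:weights}, $\min\{u_l,v_l\}=1-|u_l-v_l|$. The $\Pi_l$-mean of this
function is positive for each $l$, and it tends to $1$ by (V). So a single $c>0$
bounds all $\Pi_l(u_l)$ and $\Pi_l(v_l)$ from below. Proposition
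\ref{prop:ratio} therefore applies at each level $l>L_{\min}$, with
$(\phi,\psi)=(\varphi_l,\varphi_{l-1})$ and $\delta^2=c_12^{-\beta l}$. It also
applies at $l=L_{\min}$, with $(\phi,\psi)=(\varphi_l,0)$ and $\delta=1$.

For $l\ge L_{\min}$, let $Y_l=\Delta_l(\Pi_l^{M_l})$ if $M_l\ge1$, and $Y_l=0$ if
$M_l=0$. In both cases
\begin{equation}\label{eq:level}
\norm{Y_l-\Delta_l(\Pi_l)}_2\le\frac{C\,2^{-\beta l/2}}{\sqrt{M_l+1}}.
\end{equation}
For $M_l=0$ this is the proposition's bound on $|\Delta(\Pi)|$. For $M_l\ge1$,
take $P=\Pi_l^{M_l}$ in \eqref{eq:path}, apply Lemma \ref{lem:doeblin} to $G$ and
$H$, and use $M_l+1\le2M_l$. Here $G$ and $H$ are viewed as functions on $\sW_l$;
their means and norms under $\eta_l$ are those under its marginal $\Pi_l$.

By \eqref{eq:weights} and (B), the series $\sum_{l\ge L_{\min}}\Delta_l(\Pi_l)$
telescopes to $\pi(\varphi)$, while $\est=\sum_{l\ge L_{\min}}Y_l$. By
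\eqref{eq:M}, $M_l+1\ge\varepsilon^{-2}2^{-\kappa l}$ and
$M_l\le C\varepsilon^{-2}2^{-\kappa l}$. The triangle inequality,
\eqref{eq:level} and (C) now give
$$
\norm{\est-\pi(\varphi)}_2
\le C\varepsilon\sum_{l\ge L_{\min}}2^{-(\beta-\kappa)l/2},
\qquad
\bbE[\mathrm{COST}]
\le C\varepsilon^{-2}\sum_{l\ge L_{\min}}2^{-(\kappa-\gamma)l}.
$$
Both series converge, since $\gamma<\kappa<\beta$.
\end{proof}

\subsection{Proof relating to Proposition \ref{prop:ratio}}
\label{app:ratio}

\begin{proof}
Normalize the weights as $\bar u=u/\Pi(u)$ and $\bar v=v/\Pi(v)$, and set
$$
w=\tfrac12(\bar u+\bar v),\qquad D=\bar u\phi-\bar v\psi,\qquad
G=D-\Delta(\Pi)\,w,\qquad H=\bar u-\bar v.
$$
Since $\Pi(\bar u)=\Pi(\bar v)=1$ and $\Pi(D)=\Delta(\Pi)$, we have
$\Pi(G)=\Pi(H)=0$. Since $\max\{u,v\}=1$ and $\Pi(u),\Pi(v)\in[c,1]$, we have
$1/2\le w\le1/c$.

Let $r=P(u\phi)/P(u)$ and $s=P(v\psi)/P(v)$, so that $|r|,|s|\le1$ and
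$\Delta(P)=r-s$. Then
$$
P(D)=rP(\bar u)-sP(\bar v)=(r-s)P(w)+\tfrac12(r+s)P(H).
$$
Subtracting $\Delta(\Pi)P(w)$ and rearranging,
$$
\big(\Delta(P)-\Delta(\Pi)\big)P(w)=P(G)-\tfrac12(r+s)P(H).
$$
As $P(w)\ge1/2$, this proves \eqref{eq:path}.

For the norms, write
$$
D=\frac{u\phi-v\psi}{\Pi(u)}+\frac{\Pi(v-u)}{\Pi(u)\Pi(v)}\,v\psi.
$$
Hence $|\Delta(\Pi)|\le\norm D_\Pi\le2\delta/c^2$. The same formula with
$\phi=\psi=1$ gives $\norm H_\Pi\le2\delta/c^2$. Finally,
$\norm G_\Pi\le(1+1/c)\norm D_\Pi\le4\delta/c^3$.
\end{proof}

\subsection{Proof relating to Lemma \ref{lem:doeblin}}
\label{app:doeblin}

\begin{proof}
The kernel $R(x,\cdot)=K(x,\cdot)-\xi\nu$ satisfies $0\le R\le K$ and has total
mass $q^2$, where $q=\sqrt{1-\xi}$. The function $Kh$ has $\eta$-mean zero and
differs from $Rh$ by a constant. This fact, Cauchy--Schwarz and $\eta R\le\eta$
give, in turn,
$$
\eta\big((Kh)^2\big)\le\eta\big((Rh)^2\big)
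\le q^2\,\eta\big(R(h^2)\big)\le q^2\,\eta(h^2).
$$
Iterating, $\norm{K^nh}_\eta\le q^n\norm h_\eta$, and so
$|\eta(hK^nh)|\le q^n\eta(h^2)$. The expectation in the lemma is at most $c_3$
times its value for the stationary chain, and that value is
\[
\frac1{M^2}\sum_{j,k=1}^M\eta\big(hK^{|j-k|}h\big)
\le\frac{1+q}{1-q}\,\frac{\eta(h^2)}M
=\frac{(1+q)^2}{\xi}\,\frac{\eta(h^2)}M
\le\frac{4\eta(h^2)}{\xi M}.\qedhere
\]
\end{proof}

\subsection{Verification of Assumptions in the original setting}
\label{app:verify}

The proof of Theorem \ref{thm:main} is complete. It remains to compare its
hypotheses with Assumptions E.1--E.3 of \citep{CCLL}, where the admissible test
functions are bounded and Lipschitz.

\paragraph{Rates.}
Our (V) is Assumption E.2(V) for the two test functions $\varphi$ and $1$. Our
(C) is Assumption E.2(C) summed over the iterations; initialization takes one
more SMC run, which at most doubles the constant. Let $f$ be the unnormalized
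limiting posterior. By Jensen's inequality, Assumption E.2(B) gives
$\Pi_l(u_l\varphi_l)\to f(\varphi)$ and $\Pi_l(u_l)\to f(1)$. By
\eqref{eq:weights}, $\pi_l(\varphi_l)\to f(\varphi)/f(1)=\pi(\varphi)$, which is
our (B).

\paragraph{Kernels.}
The invariance in Assumption \ref{ass:K} is the standing hypothesis of
\citep[Appendix E]{CCLL}. Assumption E.3 is the minorization, with one $\xi$ for
all levels, tested against bounded Lipschitz functions. Only nonnegative ones are
needed. For a closed set $F$, the functions $(1-n\,\mathrm{dist}(\cdot,F))_+$
decrease to its indicator, so $K_l(x,F)\ge\xi\nu_l(F)$. Inner regularity extends
this to all Borel sets.

\paragraph{Initial laws.}
The analysis in \citep[Proposition E.2]{CCLL} is for stationary chains, for which
Assumption \ref{ass:start} holds with $c_3=1$. This recovers
\citep[Theorem 4.1]{CCLL} without the boundedness Assumption E.1.

That assumption lets us also cover the initialization used in practice, which
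draws $\mu\sim\varrho$ and runs the SMC sampler once. It bounds the tempered
densities above and below. Dividing the last of them by the first gives
$a\le\cL_l\le b$, with $a,b>0$ independent of $l$. The SMC estimate $p$ of the
normalizing constant is a product of averages of powers of $\mathbf L_l$, with
nonnegative exponents that sum to one. Hence $a\le p\le b$. Let $\lambda_l$ be
the initial joint law of $\mu$, the SMC variables and the selected index. A PMMH
step is a Metropolis--Hastings step with target $p\lambda_l/\lambda_l(p)$, since
the law of the SMC run cancels between target and proposal. A Doeblin kernel has
only one invariant probability, so this target is $\eta_l$. Thus
$\lambda_l\le(b/a)\eta_l$, and Assumption \ref{ass:start} holds with $c_3=b/a$.

\end{document}
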